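# Dominant Strategies for Combinatorial Bandits under Strategic Manipulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Arms that inflate their rewards in order to be selected are commonly assumed to follow a dominant strategy. When one arm is pulled per round, UCB supplies one: spend the whole budget at once. We ask whether a dominant strategy exists when sets of arms are pulled. Under the strategic combinatorial UCB algorithm of Dong, Li, Li and Wang it does not, even when two of three arms are pulled. We give a new algorithm, for every feasible family and every monotone smooth reward, under which an arm never loses a pull by reporting more or by spending earlier. Spending at once is then dominant against opponents that see only their own pulls. The regret is $O(m\log T+mB_{max})$, where $m$ is the number of arms, $T$ is the horizon, and the largest budget $B_{max}$ need not be known. We also show that this guarantee has a polynomial price in terms of the total budget. With $O(\log m)$ arms holding budget $B$ each, every algorithm that does not reward under-reporting can be forced to regret $\widetilde\Omega(\sqrt m\,B)$, while ordinary optimism achieves $\widetilde O(B)$.

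## 1 Introduction

Crowdsourcing and recommendation platforms learn which participants to select from feedback that those participants can influence. Combinatorial multi-armed bandits (CMAB) describe the learning side of this problem: each round, a principal selects a feasible set of arms and observes a reward from each [5]. Strategic manipulation describes the other side: each arm may inflate its rewards, up to a budget, in order to be pulled more often [8].

Dong, Li, Li and Wang [6] combine the two models. Their algorithm SCUCB has regret $O(m\log T+mB_{max})$ when $B_{max}$ is known. They assume that the arms play a dominant-strategy equilibrium. In their synthetic experiments the arms use *lump sum investing* (LSI), which spends the entire budget on the first pull. Feng, Parkes and Xu [8] proved that LSI is dominant under UCB, but only with one arm per round. In CMAB an arm's reports also change which of its teammates are sampled, and this feeds back on the arm itself.

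In this paper we ask whether the assumed dominant strategy exists, and if not, whether the principal can create it. We obtain three results.

1. **SCUCB has no dominant strategy** (Theorem 6). With two of three arms pulled per round, every strategy falls $\Omega(T)$ pulls short of a best response to one of two opponent profiles.
2. **Another algorithm has one for every CMAB problem** (Theorems 4 and 5). Under *Sponsored UCB*, LSI maximizes an arm's pull count at every time and for every realization of the rewards. The regret matches the bound of [6] up to constants, without knowledge of $B_{max}$. For Lipschitz rewards, the factor $\Delta_{max}/\Delta_{min}$ in that bound's budget term becomes a logarithm.
3. **The guarantee necessarily amplifies budgets** (Theorem 7). Under Sponsored UCB, the principal may pay for one arm's budget up to $m$ times. For any algorithm that does not reward under-reporting, a factor $\widetilde\Omega(\sqrt m)$ is unavoidable.

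To our knowledge, the second result is the first dominance guarantee with logarithmic regret for general CMAB, and the third is the first lower bound on the cost of such incentives. The obvious approaches do not give the second result. Treating every feasible set as a separate arm can cost regret exponential in $m$. Explore-then-commit has the right incentives, but a sublinear budget makes its regret linear.

### 1.1 Motivating Examples

A labeling platform hires two of three similar workers for each of $17u$ tasks, using SCUCB. Each worker can afford the same amount of inflated feedback. The second worker plans to spend it on her $5u$-th task, and the third on her $6u$-th. If the first worker spends immediately, she gets at most about $12u$ tasks. If she waits until her $5u$-th task, she gets at least about $13u$. Against colleagues who never spend, however, spending immediately wins her nearly every task. Her best plan depends on plans that she cannot see.

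The platform would prefer a rule under which better or earlier feedback can never cost a worker a task. Such a rule makes behavior predictable, and it ensures that nobody wins more work by working badly.

## 2 Related Work

The CMAB model and the CUCB algorithm are due to Chen, Wang and Yuan [5]. Their analysis, which is reused in [6], charges each suboptimal round to the played arm with the smallest auxiliary counter. We turn a version of these counters into the state of the algorithm.

**Adversarial corruptions and attacks.** Rewards may be altered in either direction by an adversary who moves before the learner [14] or after it [11]. Wang et al. [16] give nearly tight bounds for the latter model, and Balasubramanian et al. [2] study which CMAB instances can be attacked. These works do not consider the incentives of individual arms.

**Strategic manipulations.** Braverman et al. [3] study arms that withhold rewards. Esmaeili, Shin and Slivkins [7] show that UCB and $\epsilon$-greedy give an arm no fewer pulls when it switches to its best performance. We use their model of blind opponents. Like [8], these papers pull one arm per round.

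**Monotone allocation rules.** Babaioff, Kleinberg and Slivkins [1] construct single-slot bandit rules that are monotone in a bid submitted before play. See [18] for the adversarial case. We need monotonicity in the whole sequence of observations from which the algorithm learns.

We borrow three further ideas. Viewing an index policy as a merge of running-minimum sequences goes back to Weber [17]. Our counterexample is in the spirit of Graham's scheduling anomalies [9]. The nearly disjoint lines in our lower bound resemble the construction for universal set cover in [10].

## 3 Problem Formulation

There are $m$ arms, a horizon $T\ge2$, and a family $\mathcal S$ of nonempty feasible sets whose union is $[m]$. In round $t$ the principal plays $S_t\in\mathcal S$ and sees a report from each arm in it. Let $K_i(t)$ be the number of pulls of arm $i$ in the first $t$ rounds.

On its $n$-th pull, arm $i$ draws a reward $x_{i,n}$ and reports $y_{i,n}=x_{i,n}+z_{i,n}$. The rewards are independent and $1$-sub-Gaussian, with means $\mu_i\in[0,1]$. The manipulations satisfy $z_{i,n}\ge0$ and $\sum_n z_{i,n}\le B_i\le B_{max}$. Optimal arms may have budgets too. We say that an arm *shirks* if it uses negative $z_{i,n}$, at no cost. Shirking is allowed only where stated.

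The expected reward $r_\mu(S)$ is a known function of $(\mu_i)_{i\in S}$ that satisfies the two axioms of [5, 6].

- **Monotonicity.** If $\mu\le\mu'$ coordinatewise, then $r_\mu(S)\le r_{\mu'}(S)$.
- **Bounded smoothness.** There is a continuous, strictly increasing $f$ with $f(0)=0$ such that $|r_\mu(S)-r_{\mu'}(S)|\le f(\|\mu-\mu'\|_\infty)$.

**Definition 1 (Regret).** Let $OPT=\max_{S\in\mathcal S} r_\mu(S)$ and $\Delta(S)=OPT-r_\mu(S)$. The regret is $Regret(T)=\mathbb E\sum_{t\le T}\Delta(S_t)$. The smallest and largest positive gaps are $\Delta_{min}$ and $\Delta_{max}$.

A *report table* is an array $y=(y_{i,n})_{i\in[m],n\in[T]}$. It determines the run of a deterministic algorithm. For $G\subseteq[m]$, we say that $y'$ *raises $G$ from $y$* if the two tables have the same rows outside $G$ and
$$\sum_{s\le n}y'_{i,s}\ge\sum_{s\le n}y_{i,s}\qquad\text{for all } i\in G,\ n\le T .$$

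**Definition 2 (Report-monotonicity).** A deterministic algorithm is *report-monotone* if raising $\{i\}$ never decreases $K_i(t)$, for any $i$ and $t$. A possibly randomized algorithm is *weakly report-monotone* if changing row $i$ of a table from all zeros to all ones never decreases $\mathbb E K_i(T)$.

The weak property says only that an arm whose reward is always $1$ cannot gain pulls by always reporting $0$.

A strategy is *blind* if $z_{i,n}$ depends only on $x_{i,1},\dots,x_{i,n}$ and private coins [7]. Thus a blind arm sees its own pulls but not the round numbers. LSI is blind. We call a strategy *dominant* if it is a best response to all blind opponents. This excludes opponents who infer a deviation from the timing of their pulls and then punish it.

## 4 Sponsored Combinatorial UCB

Set $U_i(0)=1$ and define
$$U_i(n)=\max\Big\{0,\ \min\Big\{U_i(n-1),\ \frac1n\sum_{s\le n}y_{i,s}+2\sqrt{\frac{\log T}{n}}\Big\}\Big\}.$$
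This index is nonincreasing in $n$ and nondecreasing in the partial sums of row $i$.

Every round is *sponsored* by one arm of the played set, and $N_j$ counts the rounds that arm $j$ has sponsored. Each arm $j$ proposes a set that contains it. In doing so it may use only the first $N_j$ reports of any arm, even when more are available.

> **Algorithm 1: Sponsored UCB**
>
> **Input:** horizon $T$ and a fixed total order on $\mathcal S$.
>
> Set $N_j=0$ for all $j$. In each round:
>
> 1. For each arm $j$, let $u^j=\big(U_i(\min\{N_i,N_j\})\big)_{i\in[m]}$. Let $S^j$ be the first maximizer of $r_{u^j}(S)$ among the feasible sets containing $j$.
> 2. Choose the arm $j$ with the largest $r_{u^j}(S^j)$. Break ties toward the lexicographically smallest $(N_j,j)$.
> 3. Play $S^j$, record all reports, and increase $N_j$ by one.

Since $N_i\le K_i$, the algorithm reads only reports that it has received.

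The algorithm also has an offline description. Fix a table and put $V(S,n)=r_{(U_1(n),\dots,U_m(n))}(S)$. Give each triple $(j,n,S)$ with $j\in S\in\mathcal S$ and $0\le n<T$ the *key*
$$\big(-V(S,n),\ n,\ j,\ S\big),$$
and compare keys lexicographically. A *ticket* is a pair $(j,n)$. Its key is the least key of a triple $(j,n,S)$, and its *set* is the $S$ that attains this key.

**Lemma 3.** *Sort the tickets by increasing key. In round $t$, Sponsored UCB plays the set of the $t$-th ticket. That ticket is $(j,N_j)$, where $j$ is the sponsor and $N_j$ is its counter at the start of the round.*

*Proof.* Suppose inductively that the first $t-1$ tickets are the pairs $(j,n)$ with $n<N_j$. The $t$-th ticket and its set are then found by minimizing the key over all triples with $n\ge N_j$. The algorithm instead minimizes $(-r_{u^j}(S),N_j,j,S)$ over all pairs $(j,S)$ with $j\in S$.

Fix $S$, and let $\ell\in S$ minimize $(N_\ell,\ell)$. In both problems, every index of an arm in $S$ is evaluated at a sample count of at least $N_\ell$. The indices are nonincreasing and $r$ is monotone, so the value assigned to $S$ is at most $V(S,N_\ell)$. In both problems this value is attained at $j=\ell$ with count $N_\ell$, and this choice also wins ties. Hence, for each $S$, both minima equal $(-V(S,N_\ell),N_\ell,\ell,S)$. Minimizing over $S$ completes the induction. ∎

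The key of a ticket depends on the table alone, and not on the order in which arms were sampled. This removes the feedback between an arm and its teammates.

**Theorem 4.** *Let $G\subseteq[m]$, and let $K_G(t)$ count the rounds $s\le t$ with $S_s\cap G\neq\emptyset$. Sponsored UCB has the following properties.*

*(a) Raising $G$ never decreases $K_G(t)$, for any $t$. In particular, the algorithm is report-monotone.*

*(b) Suppose that the arms outside $G$ are blind. For every realization of the rewards and coins, and simultaneously for all $t$, the count $K_G(t)$ is maximized when every arm in $G$ plays LSI. This holds even if the arms in $G$ may shirk and may see all past and future information.*

*Proof.* (a) Let $y'$ raise $G$ from $y$. Then $V'(S,n)\ge V(S,n)$, with equality whenever $S\cap G=\emptyset$. So no triple, and hence no ticket, has a larger key under $y'$.

Consider a ticket whose set under $y'$ avoids $G$. Its minimizing triple has the same key under both tables, and its other triples have keys at least as large under $y$ as under $y'$. The ticket therefore has the same set and the same key under both tables. Every ticket that precedes it under $y$ still precedes it under $y'$. So if it is among the first $t$ tickets under $y'$, it is also among the first $t$ under $y$. By Lemma 3, the number of rounds up to $t$ that avoid $G$ is no larger under $y'$.

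(b) Fix the rewards and coins. This fixes the rows of the blind arms. Given any strategies of $G$, record the reports that are actually made, and complete those rows using $z=0$. The run on this table is the actual run. Every partial sum of $z_{i,\cdot}$ is at most $B_i$, so the LSI table raises $G$ from this table. Now apply (a). ∎

Taking $G=\{i\}$ shows that LSI is dominant. It remains so for an arm that discounts later pulls, because (b) holds at all times. Since LSI is blind, the all-LSI profile is also a Nash equilibrium with no restriction on what the arms observe.

**Theorem 5.** *Under arbitrary adaptive manipulations, Sponsored UCB satisfies*
$$Regret(T)\le m\Delta_{max}\left(\frac{2B_{max}f^{-1}(\Delta_{min})+16\log T}{(f^{-1}(\Delta_{min}))^2}+3\right).\tag{1}$$
*If $f(x)=\gamma x$, then it also satisfies*
$$Regret(T)\le\frac{128\gamma^2m\log T}{\Delta_{min}}+2\gamma mB_{max}\log\frac{e\Delta_{max}}{\Delta_{min}}+3m\Delta_{max},\tag{2}$$
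$$Regret(T)\le8\gamma\sqrt{mT\log T}+\gamma mB_{max}\log(eT)+3m\Delta_{max}.\tag{3}$$

*Proof sketch.* Manipulations are nonnegative, so the indices remain optimistic without any budget bonus. A round that uses ticket $(j,n)$ therefore has gap at most $f(4\sqrt{\log T/n}+B_{max}/n)$. Each ticket is used at most once, and summing over tickets gives the bounds. Appendix A has the details. ∎

Bound (1) is Theorem 4 of [6] up to constants. In bound (3), the dependence on $m$, $T$ and $B_{max}$ is optimal up to logarithms, even among algorithms with no incentive guarantee (Appendix A).

**The oracle.** Each round makes $m$ exact optimizations, each with one arm forced into the set. For additive rewards these are ordinary linear optimizations: add a large constant to the weight of arm $j$, and break ties by a lexicographic perturbation.

Approximations are covered when they are maximal in range [15]. Suppose rewards are nonnegative, and a subfamily $\mathcal R\subseteq\mathcal S$ drawn before play contains an $\alpha$-optimal set with probability at least $\beta$. Run the algorithm on $\mathcal R$. Theorem 4 is unchanged. By conditioning on $\mathcal R$, Theorem 5 bounds the regret against $\alpha\beta\,OPT$, with gaps measured from $\alpha\,OPT$.

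We do not handle the arbitrary black-box $(\alpha,\beta)$-oracles allowed in [6]. Even offline, black-box reductions from approximation algorithms to monotone ones can lose a polynomial factor [4].

## 5 Lower Bounds for Dominance

We first show that the algorithm had to change. After $m$ initial rounds, SCUCB plays the best set for the indices
$$\frac1{K_i}\sum_{s\le K_i}y_{i,s}+\sqrt{\frac{3\log t}{2K_i}}+\frac{B_{max}}{K_i}.$$

**Theorem 6.** *Let SCUCB pull two of three arms with additive rewards. Let $T=17u$ for an integer $u$, let every budget be $T^{2/3}$, and let the rewards be deterministic with any means in $[0,T^{-1/2}]$. There are two blind profiles for arms 2 and 3 with the following property. Every strategy of arm 1 based on past play receives, against one of them, at least $T/34-o(T)$ fewer expected pulls than a best response. For LSI, the shortfall is at least $T/17-o(T)$.*

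The proof is in Appendix B. It also covers the convention of [6] that optimal arms have no budget.

We next examine the term $mB_{max}$. Under Sponsored UCB, one inflated arm can enter the proposals of many sponsors, so its budget may be paid for many times. For comparison, let *plain CUCB* play the best set for the indices $U_i(K_i)$. It satisfies (2) and (3) with $mB_{max}$ replaced by $\sum_iB_i$ (Appendix A). No algorithm can combine a bound of this kind with even weak report-monotonicity.

**Theorem 7.** *Let $q$ be a prime, $c=2\lceil\log_2q\rceil$ and $m=(c+1)q^2$. There are a feasible family on $m$ arms and a monotone reward function with $f(x)=2x$ such that the following holds for all integers $B\ge1$ and $T\ge2q^2B$. Every weakly report-monotone algorithm, even a randomized one that knows $B$ and $T$, has*
$$Regret(T)\ge qB/4$$
*on some instance with deterministic rewards and blind manipulations. In this instance at most $c$ arms have a budget, each of those budgets is $B$, and no optimal arm has one.*

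For example, take $B=q^4$ and $T=2q^6$. On this family, plain CUCB has regret $O(B\log^2m)$ for all means and all manipulations by $c$ arms of budget $B$. Every weakly report-monotone algorithm has worst-case regret $\Omega(B\sqrt{m/\log m})$ on the same class.

*Proof sketch.* The feasible sets have $q$ types, and each type omits its own group of honest *switch* arms. The switches together encode the location of the manipulating arms. Raising one switch in group $a$ erases that group's part of the encoding. The only cheap way to find the remaining manipulators is then to play a set of type $a$, which omits the raised switch. If that switch is not to gain by shirking, type $a$ must be played as often when the switch is low. This applies to all $q$ types in the same low instance, and each type costs $\Omega(B)$. Appendix C has the details. ∎

## 6 Conclusion

The dominant strategy that UCB provides does not survive the passage to SCUCB. Sponsored UCB restores it for every feasible family and every monotone smooth reward, with essentially optimal regret in terms of the largest budget. In terms of the total budget, removing the incentive to shirk costs a polynomial factor.

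Three questions remain open. Up to logarithms, we place the optimal multiplier of $\sum_iB_i$ only between $\sqrt m$ and $m$. Our lower bound uses non-additive rewards and worst-case manipulations, so it does not settle the additive case or the regret at equilibrium alone. Finally, for additive rewards on sets of size $k$ we have $\gamma=k$, so the first term of (2) is a factor $k$ above the tight bound for unmanipulated CUCB [12]. We do not know whether this loss is necessary.

## A Regret Analysis of Sponsored UCB

*Proof of Theorem 5.* Let $E$ be the event that
$$\Big|\frac1n\sum_{s\le n}x_{i,s}-\mu_i\Big|\le2\sqrt{\frac{\log T}{n}}\qquad\text{for all } i\in[m],\ n\in[T].$$
Each inequality fails with probability at most $2T^{-2}$. Hence $\mathbb P(\neg E)\le2m/T$, and $\neg E$ contributes at most $2m\Delta_{max}$ to the regret.

Complete the realized reports to a table using $z=0$. On $E$, for all $n\ge1$,
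$$\mu_i\le U_i(n)\le\mu_i+4\sqrt{\log T/n}+B_i/n.\tag{4}$$
Write $\varepsilon(n)=4\sqrt{\log T/n}+B_{max}/n$.

Consider a round that uses ticket $(j,n)$ and plays $S$. By the proof of Lemma 3, the winning value in step 2 is $V(S,n)$. Any arm of an optimal set proposes a value of at least $OPT$, by optimism. For $n\ge1$ we conclude that
$$\Delta(S)\le V(S,n)-r_\mu(S)\le f(\varepsilon(n)).$$
Each ticket is used at most once. The tickets with $n=0$ contribute at most $m\Delta_{max}$.

*Bound (1).* Put $d=f^{-1}(\Delta_{min})$. A ticket with $n\ge1$ and a positive gap has $\varepsilon(n)\ge d$, so
$$nd\le4\sqrt{n\log T}+B_{max}\le\frac{nd}{2}+\frac{8\log T}{d}+B_{max}.$$
Each sponsor therefore has at most $16\log T/d^2+2B_{max}/d$ such tickets.

*Bound (2).* Put $a_n=8\gamma\sqrt{\log T/n}$ and $b=2\gamma B_{max}$. The gap of ticket $(j,n)$ is at most $\max\{a_n,b/n\}$. If it is positive, it lies in $[\Delta_{min},\Delta_{max}]$. The tickets of one sponsor with $n\ge1$ therefore contribute at most
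$$\sum_{n:\,a_n\ge\Delta_{min}}a_n+\int_0^{b/\Delta_{min}}\min\Big\{\Delta_{max},\frac bx\Big\}\,dx\ \le\ \frac{128\gamma^2\log T}{\Delta_{min}}+b\log\frac{e\Delta_{max}}{\Delta_{min}}.$$

*Bound (3).* The final counters sum to $T$. By Cauchy–Schwarz,
$$\sum_j\sum_{1\le n<N_j}\varepsilon(n)\le8\sqrt{mT\log T}+mB_{max}\log(eT).\qquad∎$$

**Plain CUCB.** Charge each round to the pair $(i,K_i)$, where $i\in S_t$ maximizes $4\sqrt{\log T/K_i}+B_i/K_i$. An unpulled arm takes precedence. By (4), the gap is at most $\gamma$ times this maximum. Each pair is charged at most once, because $K_i$ then increases. The sums above now give (2) and (3) with $\sum_iB_i$ in place of $mB_{max}$.

**Optimality of (3).** Take singleton feasible sets. The bound $\Omega(\sqrt{mT})$ for $T\ge m\ge2$ is classical [13, Theorem 15.2].

For the budget term, let $B$ be an integer with $1\le mB/4\le T$. One uniformly random arm has constant reward $1$. Every other arm has reward $0$ and reports $1$ on its first $B$ pulls. Compare this with the run in which all $m$ arms behave in the second way. In a round $t\le mB/4$, the good arm can be played only if, in the comparison run, it is played in round $t$ or has already been pulled more than $B$ times. This has probability at most $1/m+1/4\le3/4$. The regret is therefore $\Omega(mB)$.

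## B Failure of Dominance under SCUCB

*Proof of Theorem 6.* Write $B=T^{2/3}$. Define the *weight* $w_j\in[1,2]$ of arm $j$ as one plus the fraction of its budget spent so far. Its index equals $B(w_j+e_j)/K_j$, where
$$0\le e_j\le\big(\sqrt T+\sqrt{1.5\,T\log T}\big)/B.$$
Hence $B$ divided by the index is $K_j/w_j+O(\eta)$, where $\eta=T^{5/6}\sqrt{\log T}$. Below, $\lesssim$ and $\approx$ hide additive errors of $O(\eta)$, and $T$ is large.

In every round exactly one arm *rests*. After initialization it is an arm of least index, so
$$\text{if arm } l \text{ rests, then } K_j/w_j\lesssim K_l/w_l\text{ for all } j.\tag{5}$$
The difference $K_j-K_l$ grows only when $l$ rests. Thus (5) gives a *balance property*: two arms with $K_j\approx K_l$ keep this relation as long as their weights remain equal.

Let $R_j=t-K_j$ count the rests of arm $j$. Then $R_1+R_2+R_3=t$, so each $K_j$ is the sum of the other two rest counts.

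The two profiles are as follows.

- In profile $P$, arms 2 and 3 never spend.
- In profile $Q$, arm 2 spends everything on its $5u$-th pull, and arm 3 spends everything on its $6u$-th pull.

*Step 1: against $P$, LSI receives $T-O(\eta)$ pulls.* Whenever arm 1 rests, (5) gives $K_2,K_3\lesssim K_1/2$. Since $K_1+K_2+K_3=2t$, this implies $R_1\lesssim0$. Apply this at its last rest.

*Step 2: an upper bound against $Q$.* Fix any strategy of arm 1, and let $D$ be its expected number of rests against $P$. Fix its coins, and let $\tau$ be the round of the $5u$-th pull of arm 2 against $P$. By balance, $K_2\approx K_3$ in that run. Also $K_2+K_3\ge t$, so $\tau\lesssim10u$ and $K_3(\tau)\approx5u$.

The runs against $P$ and $Q$ therefore make the same plays through round $\tau$. Put $\rho=R_1(\tau)$. Then
$$\mathbb E\rho\le D,\qquad R_2(\tau)\approx5u-\rho,\qquad R_3(\tau)=5u-\rho.$$

Now consider a round $t>\tau$ against $Q$ in which arm 3 rests. There are two cases.

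- If arm 3 has not yet spent, (5) gives $K_1\lesssim2K_3\le12u$. Hence $R_3=K_1-R_2\lesssim7u+\rho$.
- If arm 3 has spent, (5) gives $K_1,K_2\lesssim K_3$. Hence $K_1\lesssim t-R_3\le12u+\rho$. Also $K_3\gtrsim2t/3$, so $R_3\lesssim17u/3$.

It follows that $R_3(T)\lesssim7u+\rho$.

If instead arm 2 rests in a round $t>\tau$, then (5) gives $K_1\lesssim K_2$, so
$$2K_1\lesssim K_1+K_2=t+R_3\lesssim24u+\rho.$$
Every pull of arm 1 after $\tau$ falls in one of these three cases, and $K_1(\tau)\lesssim10u$. Therefore $\mathbb EK_1(T)\lesssim12u+D$ against $Q$.

*Step 3: against $Q$, spending everything on the $5u$-th pull receives at least $13u-O(\eta)$ pulls.* All three counts are balanced until one of arms 1 and 2 spends. The other of these two stays balanced with arm 3, and at least one of that pair is pulled in each round. So the other also spends within $O(\eta)$ further rounds. From then on, $K_1\approx K_2$.

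In the round of the $6u$-th pull of arm 3, arm 1 or arm 2 rests. By (5), $K_1\approx K_2\gtrsim12u$ at that time, and so
$$R_3=(K_1+K_2-K_3)/2\gtrsim9u.$$
If that pull never occurs, then $R_3(T)\ge11u$. In both cases,
$$2K_1(T)\approx K_1(T)+K_2(T)=T+R_3(T)\gtrsim26u.$$

By the three steps, the fixed strategy falls short of a best response by at least $D-O(\eta)$ against $P$, and by at least $u-D-O(\eta)$ against $Q$. One of these is at least $u/2-O(\eta)=T/34-o(T)$. For LSI we have $D=O(\eta)$, which gives $T/17-o(T)$. ∎

To make the optimal set budget-free, add a fourth arm with no budget that is feasible only on its own, and give that set the constant reward $3T^{-1/2}$. It is the unique optimum. Every pair has index sum at least $2T^{-1/3}$, so SCUCB plays the new set only during initialization. This shifts the counts by $O(1)$ and leaves the proof intact.

## C Lower Bound for Report-Monotone Algorithms

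*Proof of Theorem 7.*

**Arms and feasible sets.** Choose distinct sets $P_a\subset[c]$ of size $c/2$, one for each $a\in\mathbb F_q$. This is possible because $\binom c{c/2}\ge2^{c/2}\ge q$. There are two kinds of arms:

- $cq^2$ *workers* $(p,x)$, with $p\in[c]$ and $x\in\mathbb F_q^2$;
- $q^2$ *switches* $\langle a,v\rangle$, with $a,v\in\mathbb F_q$.

For a vector $s=(s_a)_{a\in\mathbb F_q}$ over $\mathbb F_q$, let $s^{a\to v}$ denote $s$ with coordinate $a$ replaced by $v$. Put
$$\xi_p(s)=\sum_{a:\,p\in P_a}s_a\cdot(1,a)\in\mathbb F_q^2.$$
The feasible sets are the set $O$ of all switches, together with the sets
$$A(a,s)=\{(p,\xi_p(s^{a\to v})):p\in P_a,\ v\in\mathbb F_q\}\ \cup\ \{\langle b,v\rangle:b\ne a,\ v\in\mathbb F_q\}.$$
We say that $A(a,s)$ has *type* $a$. It does not depend on $s_a$. For each $p\in P_a$, its workers with first coordinate $p$ form the line through $\xi_p(s)$ with direction $(1,a)$. A switch $\langle a,v\rangle$ belongs to every feasible set except those of type $a$.

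**Rewards.** Let $\delta=1/(2q)$ and $r_\mu(O)=1+\delta$. For a set $A$ of type $a$, let
$$r_\mu(A)=g_\mu(A)+\min_{\text{workers }w\in A}\mu_w,\qquad g_\mu(A)=\max_{s:\,A(a,s)=A}\ \min_{b\ne a,\ v\ne s_b}\mu_{\langle b,v\rangle}.$$
These functions depend only on the arms of the set, are monotone, and satisfy bounded smoothness with $f(x)=2x$.

**Instances.** All rewards are deterministic. A switch is *on* (mean $1$) or *off* (mean $0$), and it reports truthfully. A worker either is honest with mean $2\delta$ or is a *cheater*. A cheater has mean $0$, reports $2\delta$ on its first $n=qB$ pulls, and reports $0$ afterward. This costs exactly $B$. Call a set $A\ne O$ *open* if $g_\mu(A)=1$, and *closed* otherwise. A closed set has reward at most $2\delta$.

We use three kinds of instance.

| Instance | Switches that are off | Cheaters |
|---|---|---|
| $L(s)$ | $\langle b,s_b\rangle$ for all $b$ | $(p,\xi_p(s))$ for all $p$ |
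| $H(a,s)$ | $\langle b,s_b\rangle$ for $b\ne a$ | $(p,\xi_p(s))$ for all $p$ |
| $H^*(a,s)$ | $\langle b,s_b\rangle$ for $b\ne a$ | $(p,\xi_p(s))$ for $p\notin P_a$ |

Let $R$ be the largest regret of the algorithm over all the instances $L(s)$ and $H^*(a,s)$. Let $M_a$ be the number of rounds in which a set of type $a$ is played.

*Step 1: the gaps in $H^*(a,s)$.* Fix $a$ and the coordinates of $s$ other than $s_a$. These determine $H^*=H^*(a,s)$ and $A=A(a,s)$. The workers of $A$ split into the $q$ disjoint groups
$$Y_v=\{(p,\xi_p(s^{a\to v})):p\in P_a\},\qquad v\in\mathbb F_q.$$

By the definition of $g$, a set of type $b$ is open in $H^*$ exactly when it equals $A(b,s')$ for some $s'$ that agrees with $s$ outside $\{a,b\}$. The open sets are therefore $A$ and the sets $A(b,s^{a\to v})$ with $b\ne a$. This gives four cases.

- The set $A$ contains no cheater and has reward $1+2\delta$. It is the unique optimum.
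- The set $O$ has gap $\delta$ and contains no worker.
- A set $A(b,s^{a\to v})$ with $b\ne a$ contains the cheater $(p,\xi_p(s))$ for any $p\in P_b\setminus P_a$, so its gap is $2\delta$. For $p\in P_a\cap P_b$, its line and the line of $A$ have different directions and meet only at $\xi_p(s^{a\to v})$. Hence it meets no group other than $Y_v$.
- A closed set has gap at least $1=2\delta q$ and meets at most $q$ groups.

In the run on $H^*$, let $N$ count the plays of $A$. Let $X_v$ count the plays of sets other than $A$ that meet $Y_v$. Every set other than $A$ has gap at least $\delta$, and its gap is also at least $2\delta$ times the number of groups that it meets. Thus
$$\mathbb EN\ge T-2qR,\qquad\sum_v\mathbb EX_v\le qR.\tag{6}$$

*Step 2: type $a$ is played often in $H(a,\cdot)$.* The instance $H(a,s^{a\to v})$ is $H^*$ with the workers of $Y_v$ turned into cheaters. Run the algorithm on both instances with the same coins. The runs agree through the first round in which some worker of $Y_v$ receives its $n$-th pull. If that round occurs, then $A$ has been played at least $n-X_v$ times by its end. If it does not occur, the runs agree throughout.

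Hence, in $H(a,s^{a\to v})$,
$$M_a\ge\min\{N,\ n-X_v\}\ge\frac{nN}{T}-X_v,$$
where we used $n\le T$ and $N\le T$. By (6) and $T\ge2qn$,
$$\frac1q\sum_v\mathbb E_{H(a,s^{a\to v})}M_a\ge n-2R.\tag{7}$$

*Step 3: monotonicity transfers these plays to $L(s)$.* The report tables of $L(s)$ and $H(a,s)$ differ only in the row of the switch $\langle a,s_a\rangle$. That row is all zeros in the first and all ones in the second. The switch is pulled exactly $T-M_a$ times. Weak report-monotonicity therefore gives
$$\mathbb E_{L(s)}M_a\ge\mathbb E_{H(a,s)}M_a.\tag{8}$$

In $L(s)$, the open sets are the sets $A(b,s)$, and each of them contains a cheater. So $O$ is the unique optimum, and every other set has gap at least $\delta$. Average over a uniformly random $s$, and apply (8) and (7) to each of the $q$ types:
$$R\ \ge\ \delta\sum_{a\in\mathbb F_q}\mathbb E_s\,\mathbb E_{L(s)}M_a\ \ge\ \delta q\,(n-2R)\ =\ \frac n2-R.$$
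Thus $R\ge n/4=qB/4$. Each of the instances $L(s)$ and $H^*(a,s)$ has at most $c$ cheaters, none of which lies in its optimal set. ∎
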